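# The Spectrum of a Smoothing Spline and the Global Minimization of Generalized Cross Validation in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Summary.** A procedure is given for calculating, to relative accuracy $\varepsilon$, all the eigenvalues associated with a polynomial smoothing spline of fixed degree $2m-1$ on $n$ arbitrarily spaced and weighted points. It takes $nL^{O(1)}$ bit operations, where $L=\log(nE/\varepsilon)$ and $E$ bounds the binary exponents of the spacings and weights. Within the same bound it finds a smoothing parameter at which the generalized cross validation exceeds its global infimum by at most $\varepsilon$ times the weighted sum of squares of the data. For $\varepsilon=1/(4n^2)$, a deterministic search using only approximate values of this function needs order $n$ of them in the worst case. The case $m=1$ gives all singular values of a bidiagonal matrix to high relative accuracy in nearly linear time.

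*Subject Classifications:* AMS(MOS): 65D10, 65F15, 65Y20.

## 1. Introduction

There are two established ways of calculating the generalized cross validation (GCV) of a polynomial smoothing spline [17]. Craven and Wahba [6] use a singular value decomposition, at a cost of order $n^3$ operations. This describes the spline for all values of the smoothing parameter $p$ at once. It also supplies the eigenvalues and eigenvectors of Demmler and Reinsch [9], on which other smoothers, such as that of Speckman [19], are based. Utreras [20] gives a cheaper approximation, which takes order $n^2$ operations for unequally spaced points.

Hutchinson and de Hoog [13] dispense with the spectrum and obtain the GCV for one value of $p$ in order $n$ operations. Later order $n$ methods [1, 7, 16] also treat one value at a time. The minimum must then be found by a global search, and several local minima do occur in practice (see [15] for examples with penalized splines). It is also pointed out in [13] that accuracy suffers when $p$ is small or the spacing is very uneven.

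We show here that, for fixed $m$, the spectral information costs no more than a single evaluation, apart from logarithmic factors. Theorem 3.1 gives every eigenvalue to prescribed *relative* accuracy. It also gives the distribution of the data over the spectrum, and applies any bounded spectral filter which is Lipschitz in the logarithm of the eigenvalue, with errors small compared with the size of the data. The spacings and weights affect the cost only through the number of digits in their exponents. Theorem 4.1 deduces a nearly linear bound for the global minimization of the GCV, to within an additive tolerance. Proposition 4.2 shows that a search by repeated approximate evaluation can need order $n$ evaluations, and hence order $n^2$ operations, for the same task.

The eigenvalue result appears to be new even for $m=1$, where it concerns an arbitrary bidiagonal matrix. The methods of Demmel and Kahan [8] and Fernando and Parlett [10] attain high relative accuracy in about $n^2$ operations, and that of Koev [14] for totally nonnegative matrices takes order $n^3$. The nearly linear divide and conquer methods of [4, 5, 11, 21] have error bounds proportional to the largest eigenvalue. Relative accuracy then calls for about $\log(\lambda_{\max}/\lambda_{\min})$ extra bits. This is harmless for mildly varying spacings and weights. It amounts to order $n$ bits for a geometric mesh, or for the bidiagonal matrix with diagonal elements 1 and superdiagonal elements 2. We know of no earlier subquadratic bound on bit operations which covers all bidiagonal matrices.

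As in [4, 5], we combine characteristic polynomials of adjacent parts of the problem. We store neither their coefficients nor their zeros, but piecewise polynomial approximations to their logarithms along a ray close to the negative $p$ axis. Total positivity, brought into spline smoothing in [9], excludes cancellation on the positive axis, and an interlacing argument transfers this to the ray.

## 2. Mathematical Preliminaries

Let $x_1<\dots<x_n$, where $n>m$, and let $y_i$ be an observation at $x_i$ with weight $w_i>0$. For $p>0$ the smoothing spline $f_p$ minimizes

$$p\sum_{i=1}^n\left[\frac{y_i-f(x_i)}{w_i}\right]^2+\int (f^{(m)})^2\,dx. \tag{2.1}$$

The influence matrix $A_p$ maps $y$ to the vector of values $f_p(x_i)$. Put $W=\operatorname{diag}(w_i)$ and $b=W^{-1}y$, and define the symmetric matrix $\Omega$ by

$$v^T\Omega v=\min\Big\{\int (f^{(m)})^2\,dx:\ f(x_i)=w_iv_i,\ i=1,\dots,n\Big\}. \tag{2.2}$$

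In the notation of [13], $\Omega=WGH^{-1}G^TW$. It has $N=n-m$ positive eigenvalues $\lambda_1\le\dots\le\lambda_N$, with orthonormal eigenvectors $u_j$. Write

$$s_j=\log\lambda_j,\qquad \xi_j=u_j^Tb,\qquad r_j=\lambda_j/(\lambda_j+p).$$

Since $W^{-1}(I-A_p)W=\Omega(\Omega+pI)^{-1}$, the trace of $I-A_p$, the weighted residual sum of squares and the GCV are

$$\tau(p)=\sum r_j,\qquad F(p)=\sum\xi_j^2r_j^2,\qquad V_p=nF(p)/\tau(p)^2. \tag{2.3}$$

In particular $V_p\le n\|b\|^2$.

Throughout, $m$ is fixed and implied constants depend only on $m$. Let $h_i=x_{i+1}-x_i$, and let $E\ge2$ be such that all $h_i$ and $w_i$ lie in $[2^{-E},2^E]$. Then

$$\frac{\min w_i^2}{n(x_n-x_1)^{2m-1}}\le\lambda_j\le C\max w_i^2\,\max h_i^{1-2m}. \tag{2.4}$$

The lower bound follows on subtracting from $f$ its Taylor polynomial of degree $m-1$ at $x_1$. The upper bound follows on interpolating with derivatives of orders $1,\dots,m-1$ equal to zero at each $x_i$. Thus $|s_j|=O(E+\log n)$.

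For $0<\varepsilon<1$ put $L=\log(nE/\varepsilon)$. An *operation* is an arithmetic operation, comparison or elementary function evaluation on fixed point numbers of $O(L^3)$ bits. It costs $L^{O(1)}$ bit operations. We scale $b$, assumed nonzero, so that $\frac14\le\|b\|\le1$. The input consists of $\log h_i$, $\log w_i$ and $b_i$ to $O(L^2)$ binary places. These are obtained from floating point data by $O(n)$ floating point operations.

We next divide the problem into blocks. Add a point $x_{n+1}=x_n+1$ carrying no observation. Let $z_i\in\mathbb R^m$ stand for $(f,f',\dots,f^{(m-1)})$ at $x_i$. Let $K_i(z_i,z_{i+1})$ be the integral of $(f^{(m)})^2$ over $[x_i,x_{i+1}]$ for the Hermite interpolant of degree $2m-1$. For $1\le a<c\le n+1$, the *block* $[a,c]$ is the quadratic form

$$\sum_{i=a}^{c-1}\left\{K_i(z_i,z_{i+1})+p\,(z_{i1}/w_i-tb_i)^2\right\} \tag{2.5}$$

in $z_a,\dots,z_c$ and one further variable $t$. Its matrix is $K+pM$, with $K$ and $M$ positive semidefinite. We call $t$ and the components of $z_a,z_c$ the *outer* variables, and the others *inner*.

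For sets $\alpha,\beta$ of outer variables of equal size, let $P_{\alpha\beta}(p)$ be the minor of $K+pM$ whose rows are the inner variables together with $\alpha$, and whose columns are the inner variables together with $\beta$. Put $P_\alpha=P_{\alpha\alpha}$ and $\alpha^\circ=\alpha\setminus\{t\}$. Empty determinants equal 1.

We call $\alpha$ *admissible* if $P_{\alpha^\circ}$ is not identically zero. If $\alpha$ is not admissible, then $K$ and $M$ have a common null vector supported on the inner variables and $\alpha^\circ$, so that every $P_{\alpha\beta}$ vanishes. If $\alpha$ is admissible, simultaneous diagonalization shows that $P_{\alpha^\circ}$ is a positive constant times a product of at most $c-a$ factors $p+\mu$, with $\mu\ge0$. The positive $\mu$ arising from all admissible $\alpha^\circ$, counted with multiplicity, are the *roots* of the block. There are $O(c-a)$ of them.

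Put $p=e^\zeta$. For admissible $\alpha,\beta$ and $|\operatorname{Im}\zeta|<\pi$, define

$$\ell_\alpha(\zeta)=\log P_{\alpha^\circ}(p)+\begin{cases}\zeta,&t\in\alpha,\\0,&t\notin\alpha,\end{cases}\qquad R_{\alpha\beta}(\zeta)=P_{\alpha\beta}(p)\,e^{-(\ell_\alpha+\ell_\beta)/2}, \tag{2.6}$$

where the logarithm is real for real $\zeta$. These $O(1)$ functions are the *functions of the block*. The $\ell_\alpha$ do not depend on $b$. The function $R_{\alpha\beta}$ is independent of $b$, linear in $b$ or quadratic in $b$ according as $t$ belongs to neither, one or both of $\alpha,\beta$.

For the whole block $[1,n+1]$, let $\alpha$ consist of all the outer variables, and put $\ell=\ell_{\alpha^\circ}$ and $q=R_{\alpha\alpha}$. Eliminating all variables except $t$ and $v_i=z_{i1}/w_i$ $(i\le n)$ reduces (2.5) to $v^T\Omega v+p\|v-tb\|^2$. Hence

$$\ell=\text{const}+m\zeta+\sum\log(p+\lambda_j),\qquad q=\sum\xi_j^2\frac{\lambda_j}{\lambda_j+p}, \tag{2.7}$$

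where the constant is real.

Finally, let $[a,c]$ be the union of $[a,j]$ and $[j,c]$, whose quantities we mark with one and two primes. For $0\le\nu\le m$ define $P^{(\nu)}_{\alpha\beta}$ like $P_{\alpha\beta}$, but retaining only the first $\nu$ components of $z_j$. Thus $P^{(m)}_{\alpha\beta}=P_{\alpha\beta}$. For admissible $\alpha$ define $\ell^{(\nu)}_\alpha$ as in (2.6).

A *splitting* of $\alpha$ is a partition of $\alpha\cup\{z_{j1},\dots,z_{j\nu}\}$ into sets $\alpha',\alpha''$ of outer variables of the two smaller blocks. The expansion of the determinant of a sum of two matrices gives

$$P^{(\nu)}_{\alpha\beta}=\sum\pm P'_{\alpha'\beta'}P''_{\alpha''\beta''}. \tag{2.8}$$

The sum is over splittings of $\alpha$ and $\beta$ with $|\alpha'|=|\beta'|$, and the signs are those of the Laplace expansion.

## 3. The Main Result

By a *filter* we mean a function $\phi:\mathbb R\to[-1,1]$ with Lipschitz constant at most 1. A larger Lipschitz constant is accommodated by reducing $\varepsilon$.

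**Theorem 3.1.** *Let $m$ be fixed, and let $E$, $\varepsilon$ and $L$ be as in Sect. 2. The following may be calculated deterministically in $O(nL^6)$ operations, and hence in $nL^{O(1)}$ bit operations:*

(a) *numbers $\hat s_j$ with $|\hat s_j-\log\lambda_j|\le\varepsilon$ for $j=1,\dots,N$;*

(b) *real numbers $\omega_j$ such that, for every filter $\phi$,*

$$\Big|\sum\omega_j\phi(\hat s_j)-\sum\xi_j^2\phi(\log\lambda_j)\Big|\le\varepsilon\|b\|^2;$$

(c) *for any one filter $\phi$, given the values $\phi(\hat s_j)$, a vector within $\varepsilon\|b\|$ of $\sum\phi(\log\lambda_j)\,\xi_ju_j$.*

The proof depends on three lemmas. The first controls cancellation in (2.8) for positive $p$. The sign pattern behind it is that of the compound differential systems studied by Schwarz [18].

**Lemma 3.2.** *If $p>0$, $0\le\nu\le m$ and $t\notin\alpha$, then every splitting satisfies $P'_{\alpha'}P''_{\alpha''}\le P^{(\nu)}_\alpha$.*

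*Proof.* Set to zero $t$ and the components of $z_a$ not in $\alpha$. Fix $z_j=z$ and minimize the form of $[a,j]$ over the remaining variables. The form is positive definite in these variables, because a polynomial of degree less than $m$ with $z_j=0$ vanishes. The minimum is $z^TXz$, where $X$ is an $m\times m$ Schur complement. Define $Y$ in the same way from $[j,c]$.

After division by $P^{(0)}_\alpha>0$, the right side of the assertion is the leading minor of order $\nu$ of $X+Y$. This equals

$$\sum_{S,T}(-1)^{\Sigma S+\Sigma T}\det X[S,T]\,\det Y[S^c,T^c].$$

Here $S,T$ are subsets of $\{1,\dots,\nu\}$ of equal size, complements are taken in that set, and $\Sigma S$ is the sum of the elements of $S$. The left side is one of the terms with $S=T$. It therefore suffices to show that

$$(-1)^{\Sigma S+\Sigma T}\det X[S,T]\ge0,\qquad\det Y[S,T]\ge0. \tag{3.1}$$

We prove the first inequality allowing a term $p_iz_{i1}^2$, with any $p_i\ge0$, at each of the points $a\le i\le j$. The second then follows by reflecting the $x$ axis, which changes the signs of alternate components of $z$.

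Let $f$ be the minimizing piecewise polynomial, and let $Z=(f,f',\dots,f^{(2m-1)})^T$. On each interval, integration by parts gives

$$\int f^{(m)}g^{(m)}\,dx=\Big[\sum_{l=1}^m(-1)^{m-l}Z_{2m+1-l}\,g^{(l-1)}\Big].$$

Stationarity thus means that $Z$ is continuous at each interior $x_i$, except that $Z_{2m}$ increases by $(-1)^{m-1}p_iZ_1$. Use the same rule to define $Z(x_a-)$ and $Z(x_j+)$.

For each $l\le m$, one of $Z_l$ and $Z_{2m+1-l}$, determined by $\alpha$, vanishes at $x_a-$. So $Z(x_a-)$ lies in a fixed coordinate subspace of dimension $m$. At the other end $Z(x_j+)=(z,\tilde Xz)$, where row $i$ of $\tilde X$ is $(-1)^{i-1}$ times row $m+1-i$ of $X$.

The matrix which carries $Z(x_a-)$ to $Z(x_j+)$ is a product of invertible matrices of the forms

$$\exp(h_iU)\qquad\text{and}\qquad I+(-1)^{m-1}p_i\,e_{2m}e_1^T,$$

where $U$ has ones on the superdiagonal and zeros elsewhere. The first is a limit of products of nonnegative bidiagonal matrices, so all its minors are nonnegative. The minors of order $m$ of the second are $0$, $1$ and $p_i$. By the Cauchy–Binet formula, the product has nonnegative minors of order $m$.

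The product maps the coordinate subspace onto the range of $\binom{I}{\tilde X}$. The maximal minors of the latter matrix therefore have a common sign, and the first of them is 1. Consider the minor formed from the rows of $I$ not in $T$ and the rows $m+1-i$ $(i\in S)$ of $\tilde X$, where $|S|=|T|=l$. It equals $\det X[S,T]$ times $-1$ raised to the power

$$\Big(\Sigma T+lm-\tfrac{l(l-1)}2\Big)+(lm-\Sigma S)+\tfrac{l(l-1)}2.$$

The three contributions come from the Laplace expansion, the signs of the rows and the reversal of their order. The total has the parity of $\Sigma S+\Sigma T$, which proves (3.1). ∎

By (2.8) and Lemma 3.2, $\alpha$ is admissible exactly when some splitting of $\alpha^\circ$, with $\nu=m$, has both parts admissible. Admissibility can thus be decided without arithmetic. The next lemma passes from positive to complex $p$.

**Lemma 3.3.** *Let $K,M$ be real positive semidefinite matrices. Write $D_{ST}(p)=\det(K+pM)[S,T]$ and $D_S=D_{SS}$. Let $S,T,S_0$ each omit at most $k$ indices, with $|S|=|T|$ and $D_{S_0}\not\equiv0$. Suppose that $p\ne0$, $0<\gamma\le1$, and $|p+\mu|\ge\gamma(|p|+\mu)$ for each zero $-\mu$ of $D_{S_0}$. Then*

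$$|D_{ST}(p)|\le\gamma^{-3k}\big(D_S(|p|)\,D_T(|p|)\big)^{1/2}\,\frac{|D_{S_0}(p)|}{D_{S_0}(|p|)}. \tag{3.2}$$

*Proof.* Write $K+|p|M=Z^TZ$, with $Z$ of full row rank. Then $K=Z^TCZ$ with $0\le C\le I$, and

$$K+pM=Z^TQZ,\qquad Q=C+(p/|p|)(I-C),\qquad\|Q\|\le1.$$

If the columns of $Z$ in $S$, or those in $T$, are dependent, then $D_{ST}=0$. Otherwise, orthonormalizing each set of columns gives

$$|D_{ST}(p)|\le\big(D_S(|p|)\,D_T(|p|)\big)^{1/2}\prod_{i\le|S|}\sigma_i(Q),$$

where $\sigma_i$ denotes the $i$th largest singular value.

Let $Q_0$ be the compression of $Q$ to the span of the columns in $S_0$. It is normal, and each of its singular values is either 1 or $|p+\mu|/(|p|+\mu)$ for a zero $-\mu$ of $D_{S_0}$. They lie in $[\gamma,1]$, and their product is the last factor in (3.2).

In a suitable orthonormal basis, $Q_0$ arises from $Q$ by deleting at most $k$ rows and $k$ columns. Hence $\sigma_{i+2k}(Q)\le\sigma_i(Q_0)$ (see [12, Sect. 3.1]), and

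$$\prod_{i\le|S|}\sigma_i(Q)\le\prod_{i\le|S|-2k}\sigma_i(Q_0)\le\gamma^{-3k}|\det Q_0|,$$

since the middle product omits at most $3k$ singular values of $Q_0$. ∎

We now fix some parameters. Let $\eta$ be a power of two between $(\varepsilon/40n)^2$ and $(\varepsilon/20n)^2$, and put

$$\theta=\pi-\eta,\qquad\gamma=\eta/20,\qquad k=3m+1,\qquad\kappa=\gamma^{-9k}.$$

Using (2.4), choose a power of two $\Lambda=O(E+\log(n/\varepsilon))$ with $\Lambda\ge\max|s_j|+\log(1/\varepsilon)+2$. Both $\log\kappa$ and $\log\Lambda$ are $O(L)$.

For $\mu>0$ and $p=e^\zeta$ we have

$$\frac{|p+\mu|}{|p|+\mu}\ge\max\left\{\left|\cos\frac{\operatorname{Im}\zeta}2\right|,\ \tanh\frac{|\operatorname{Re}\zeta-\log\mu|}2\right\}. \tag{3.3}$$

In particular, this ratio is at least $\gamma$ on the two lines $\operatorname{Im}\zeta=0$ and $\operatorname{Im}\zeta=\theta$.

If $t\in\alpha$ and $\|b\|\le1$, Fischer's inequality gives $P_\alpha(|p|)\le|p|P_{\alpha^\circ}(|p|)$. Apply Lemma 3.3 to $P_{\alpha\beta}$ twice, with $S_0$ corresponding to $\alpha^\circ$ and to $\beta^\circ$, and take the geometric mean. This shows that

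$$|R_{\alpha\beta}(\zeta)|\le\kappa \tag{3.4}$$

whenever the ratio in (3.3) is at least $\gamma$ for every root of the block. The bound applies equally to analytic continuations of $R_{\alpha\beta}$.

On the two lines, every splitting with admissible parts also satisfies

$$\big|\exp(\ell'_{\alpha'}+\ell''_{\alpha''})\big|\le\kappa\,\big|\exp\ell^{(\nu)}_\alpha\big|. \tag{3.5}$$

To see this, we may suppose that $t\notin\alpha$, since $t$ contributes a factor $p$ to each side. Write $\langle P\rangle=|P(p)|/P(|p|)$. Three applications of Lemma 3.3 give

$$\langle P'_{\alpha'}\rangle\langle P''_{\alpha''}\rangle\le\gamma^{-6k}\langle P'_\emptyset\rangle\langle P''_\emptyset\rangle=\gamma^{-6k}\langle P^{(0)}_\emptyset\rangle\le\kappa\langle P^{(\nu)}_\alpha\rangle.$$

Multiplying by the inequality of Lemma 3.2 at $|p|$ gives (3.5).

A *table* of degree $d$ and error $\delta$ for a block consists of a partition of $[-\Lambda,\Lambda]$ into intervals, together with polynomials in $s$ of degree at most $d$. On each interval, and for $\vartheta=0$ and $\vartheta=\theta$, these approximate the functions of the block at $s+i\vartheta$ to within $\delta$.

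Each polynomial is stored by its values at $d+1$ Chebyshev points and evaluated in Lagrange form, in $O(d)$ operations. Quantities which do not depend on $b$ are carried to $O(d)$ binary places, enough to make the rounding error of each step less than $2^{-d}$. Quantities which depend on $b$ need only be added and multiplied, and this is done exactly.

**Lemma 3.4.** *Suppose that $\|b\|\le1$, $d\ge L$, $\delta\ge n\Lambda(2/3)^d$, and $\kappa^4\delta$ is less than a sufficiently small constant. From tables of error $\delta$ for $[a,j]$ and $[j,c]$, each with $O(nL)$ intervals, one may construct a table of error $O(d\kappa^4\delta)$ for $[a,c]$. It has $O((c-a)L)$ intervals, which do not depend on $b$, and the construction takes $O((c-a)Ld^2)$ operations. The same holds for a block $[a,a+1]$, with no tables given.*

*Proof.* We first evaluate the functions of $[a,c]$ at one point of either line. For given $\alpha$ and $\nu$, let $\chi_\alpha$ be the largest computed value of $\operatorname{Re}(\ell'_{\alpha'}+\ell''_{\alpha''})$ over splittings with admissible parts. By (2.8),

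$$P^{(\nu)}_{\alpha\beta}\,e^{-(\chi_\alpha+\chi_\beta)/2} \tag{3.6}$$

is a sum of $O(1)$ terms, each of which is $R'_{\alpha'\beta'}R''_{\alpha''\beta''}$ times an exponential of modulus $O(1)$. By (3.4), the tables give (3.6) with error $O(\kappa^2\delta)$. If $\alpha=\beta$ and $t\notin\alpha$, then (3.5) shows that (3.6) has modulus at least $1/(2\kappa)$. We therefore obtain $\ell^{(\nu)}_\alpha$, modulo $2\pi i$, with error $O(\kappa^3\delta)$.

The branch is found by increasing $\nu$. For $\nu=0$ there is just one splitting, and $\ell^{(0)}_\alpha=\ell'_{\alpha'}+\ell''_{\alpha''}$. The ratio $P^{(\nu)}_\alpha/P^{(\nu-1)}_\alpha$ is a nonzero scalar Schur complement, so it equals $v^*Kv+p\,v^*Mv$ for some complex vector $v$. By continuity from the real axis, $\operatorname{Im}(\ell^{(\nu)}_\alpha-\ell^{(\nu-1)}_\alpha)$ lies in $[0,\theta]$. The computed difference is thus on the correct branch if its imaginary part is taken in $(-\pi/2,3\pi/2]$.

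Now multiply (3.6), with $\nu=m$, by $\exp((\chi_\alpha-\ell_\alpha+\chi_\beta-\ell_\beta)/2)$. This factor has modulus $O(\kappa)$ and is known with relative error $O(\kappa^3\delta)$. By (3.4), we obtain $R_{\alpha\beta}$ with error $O(\kappa^4\delta)$. The whole evaluation takes $O(d)$ operations.

For a block $[a,a+1]$ the matrix is $K+pvv^T$. Here $K$ is a fixed rational matrix scaled on both sides by powers of $h_a^{1/2}$, and $v$ has the two entries $1/w_a$ and $-b_a$. Then

$$P_{\alpha\beta}=\det K[\alpha,\beta]+p\sum_{i\in\alpha,\ l\in\beta}\pm v_iv_l\det K[\alpha\setminus\{i\},\beta\setminus\{l\}].$$

Each term is a known constant times a monomial in $h_a,w_a,b_a,p$. Since row $t$ of $K$ is zero, the nonzero terms of $P_\alpha(|p|)$ have $i=l$ and are positive. By the Cauchy–Schwarz inequality for minors of $K$, each term of $P_{\alpha\beta}$ has modulus at most

$$\big(P_\alpha(|p|)P_\beta(|p|)\big)^{1/2}\le\gamma^{-1}\big|e^{(\ell_\alpha+\ell_\beta)/2}\big|.$$

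Scaling by the largest terms of $P_{\alpha^\circ}$ and $P_{\beta^\circ}$ therefore gives the functions of this block to the same accuracy as before. The branch is fixed by $0\le\operatorname{Im}\ell_{\alpha^\circ}\le\theta$.

We next choose the partition. The function $\Psi(s)=\theta^{-1}\arg(1+e^{s+i\theta})$ is a distribution function, with density

$$\psi(s)=\frac{\sin\eta}{2\theta(\cosh s-\cos\eta)}.$$

This satisfies

$$\theta\psi(s)\ge\frac1{2\eta}\quad(|s|\le\eta/4),\qquad\psi(s)\le\frac{\eta}{2s^2}\quad(s\ne0). \tag{3.7}$$

Let $\Phi(s)$ be the sum of $\operatorname{Im}\ell_\alpha(s+i\theta)$ over admissible $\alpha$ not containing $t$. Up to a constant, $\Phi(s)=\theta\sum\Psi(s-\log\mu)$, summed over the roots of the block. So $\Phi$ is nondecreasing, with total increase $O(c-a)$. By the first part of the proof, we can calculate its increments with error less than $1/20$.

Begin with $[-\Lambda,\Lambda]$. Accept an interval with centre $s_0$ and half-length $\rho$ if $\rho\le\eta/4$. Accept it also if $[s_0-3\rho,s_0+3\rho]$ lies in $[-\Lambda,\Lambda]$ and the computed increment of $\Phi$ over this larger interval is at most $1/10$. Otherwise bisect it and treat each half in the same way.

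Apart from the two end intervals, a rejected interval of given length has true increment at least $1/20$ over its larger interval. These larger intervals overlap at most threefold, so $O(c-a)$ intervals of each length are rejected. There are $O(\log(\Lambda/\eta))=O(L)$ lengths, which gives the stated number of intervals. All of them have $\rho>\eta/8$.

For an accepted interval, consider the discs $|\zeta-s_0-i\vartheta|\le3\rho/2$, with $\vartheta=0,\theta$. If $\rho\le\eta/4$, they lie in $|\operatorname{Im}\zeta|\le\pi-5\eta/8$. If $\rho>\eta/4$, no root has $|\log\mu-s_0|\le2\rho$, since by (3.7) it would contribute at least $1/4$ to the increment. Hence $|\operatorname{Re}\zeta-\log\mu|\ge\eta/8$ on the discs. In both cases the ratio in (3.3) is at least $\gamma$ on the discs, for every root.

The functions of the block therefore continue analytically to each disc. There $|R_{\alpha\beta}|\le\kappa$ and $|d\ell_\alpha/d\zeta|\le(n+1)/\gamma$. By Cauchy's estimates, their Taylor polynomials of degree $d$ have error $O(n\Lambda\kappa(2/3)^d)=O(\kappa\delta)$ on the interval. Interpolation at Chebyshev points has Lebesgue constant at most $d+1$. Interpolating the computed values thus gives error $O(d\kappa^4\delta)$, at a cost of $O(d^2)$ operations per interval. ∎

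*Proof of Theorem 3.1.* Tabulate the $n$ blocks $[i,i+1]$ and join neighbours in pairs until one block remains. There are $\lceil\log_2n\rceil+1$ stages, and each multiplies the error bound by $O(d\kappa^4)$. Take $d=\lceil C_0L\log n\rceil$. If the constant $C_0$ is large enough, Lemma 3.4 applies at every stage, and the final table has error at most $\delta=2^{-d/2}$. This may be made smaller than any fixed power of $\eta/\Lambda$. The cost is $O(nLd^2\log n)=O(nL^6)$.

For $t\notin\alpha$, the bounds on (3.6) show that $\operatorname{Re}\ell_\alpha=\chi_\alpha+O(L)$. By induction, all the $\ell_\alpha$ are $O(n(\Lambda+L))$, so their integer parts have $O(L)$ bits. The quantities depending on $b$ pass through $O(\log n)$ layers of linear combinations with coefficients of $O(d)$ bits, and through at most one product of two linear forms. They therefore have $O(d\log n)=O(L^3)$ bits.

(a) By (2.7),

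$$\theta^{-1}\operatorname{Im}\ell(s+i\theta)-m=\sum_l\Psi(s-s_l).$$

By (3.7), this is at most $j-\frac34$ for $s\le s_j-2n\eta$, and at least $j-\frac14$ for $s\ge s_j+2n\eta$. Apply bisection to the tabulated function at the level $j-\frac12$. After $O(L)$ evaluations this gives $\hat s_j$ with $|\hat s_j-s_j|\le3n\eta\le\varepsilon$.

(b) Again by (2.7),

$$-\theta^{-1}\operatorname{Im}q(s+i\theta)=\sum_l\xi_l^2\,\psi(s-s_l). \tag{3.8}$$

Assign each $s\in[-\Lambda,\Lambda]$ to a nearest $\hat s_j$. Let $\omega_j$ be the integral of the tabulated left side of (3.8) over the points assigned to $\hat s_j$. These integrals take $O(nLd^2)$ operations in all.

If $|s-s_l|\le\sqrt\eta$, then $s$ is assigned to a point within $2\sqrt\eta+3n\eta$ of $s_l$. By (3.7), the remaining $s$ carry mass at most $\sqrt\eta$ under $\psi(s-s_l)$. The error in (b) is therefore at most

$$(4\sqrt\eta+3n\eta)\|b\|^2+O(\Lambda\delta)\le\tfrac14\varepsilon\|b\|^2+O(\Lambda\delta), \tag{3.9}$$

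which suffices because $\|b\|\ge\frac14$.

(c) The partitions and the $\hat s_j$ do not depend on $b$. The rest of the calculation of $\sum\omega_j\phi(\hat s_j)$ is a fixed sequence of exact additions and multiplications. Its result is a quadratic form $b^T\hat Bb$, with $\hat B$ real and symmetric.

Put $B=\sum\phi(s_j)u_ju_j^T$. The bound (3.9) holds for every real $b$ with $\|b\|\le1$, so $\|\hat B-B\|\le\varepsilon/2$. By the theorem of Baur and Strassen [3], the gradient of a function calculated by additions and multiplications is obtained in a constant multiple of the number of operations, by applying the chain rule in reverse order. The reversed calculation has the same layers and coefficients, so it can also be performed exactly with $O(L^3)$ bits. It yields $2\hat Bb$. The initial rounding of $b$ and of the $\phi(\hat s_j)$ to $O(d)$ places adds an error less than $\varepsilon\|b\|/2$. ∎

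## 4. Computational Consequences

A procedure for smoothing by GCV now runs as follows.

(i) Tabulate the blocks containing one observation.

(ii) Join neighbouring blocks until the table for $\ell$ and $q$ is obtained.

(iii) Find the extreme eigenvalues from the table on the line $\operatorname{Im}\zeta=\theta$.

(iv) Form $V_p$ from the table on the real line, and minimize it on each interval.

(v) Calculate the smoothed values for the best $p$ by Theorem 3.1(c).

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, one may calculate in $nL^{O(1)}$ bit operations a number $\hat p>0$ and a vector $\hat a$ such that*

$$V_{\hat p}\le\inf_{p>0}V_p+\varepsilon\|b\|^2,\qquad\|W^{-1}(\hat a-A_{\hat p}y)\|\le\varepsilon\|b\|. \tag{4.1}$$

*Afterwards, given $\log p$ for any $p>0$, one may find $V_p$ to within $\varepsilon\|b\|^2$ in $L^{O(1)}$ bit operations.*

*Proof.* Carry out the construction of Sect. 3 with $\varepsilon_1=\varepsilon/(100n)$ in place of $\varepsilon$. Put

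$$s_-=\hat s_1+\log\varepsilon_1-1,\qquad s_+=\hat s_N-\log\varepsilon_1+1.$$

Both lie in $[-\Lambda,\Lambda]$. If $\log p\le s_-$, every $r_j$ lies between $(1+\varepsilon_1)^{-1}$ and 1. If $\log p\ge s_+$, the same is true of every $pr_j/\lambda_j$. On each of these two ranges, (2.3) shows that $V_p$ varies by a factor of at most $(1+\varepsilon_1)^4$, and hence by at most $\varepsilon\|b\|^2/20$. We may therefore restrict $s=\log p$ to $[s_-,s_+]$, where $\tau\ge r_N\ge\varepsilon_1/4$.

By (2.7),

$$\tau=n-\frac{d\ell}{ds},\qquad F=q+\frac{dq}{ds}.$$

Compare the tabulated polynomials with the Taylor polynomials used in Lemma 3.4. Markov's inequality and $\rho>\eta/8$ show that their derivatives have error $O(d^2\delta/\eta)$. For large enough $C_0$ we thus obtain, on each of $O(nL)$ intervals, real polynomials $\hat\tau>0$ and $\hat F$ such that $n\hat F/\hat\tau^2$ is within $\varepsilon\|b\|^2/20$ of $V_p$. They have degree at most $d$ and, after rounding, rational coefficients of $L^{O(1)}$ bits. This proves the last assertion.

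For a rational level $v$, real root isolation decides in polynomial time whether $n\hat F-v\hat\tau^2$ is negative somewhere on an interval, and if so finds such a point (see [2, Chap. 10]). Bisection on $v$ therefore minimizes $n\hat F/\hat\tau^2$ on each interval, to within $\varepsilon\|b\|^2/20$, in $L^{O(1)}$ bit operations. The best of these points gives $\hat p$. Finally, Theorem 3.1(c) with $\phi(s)=1/(1+\hat pe^{-s})$ gives $W^{-1}(I-A_{\hat p})y$, and hence $\hat a$. ∎

*Remark.* For noisy data the additive tolerance yields a relative one. Since $r_N\ge\tau/n$, we have $V_p\ge\xi_N^2/n$ for all $p$. Suppose that the observation errors are independent and normal with variances $w_i^2\sigma^2$. Then $|\xi_N|\ge c\sigma$ with probability at least $1-c$. On that event, any $\varepsilon\le\varepsilon_0c^2\sigma^2/(n\|b\|^2)$ gives $V_{\hat p}\le(1+\varepsilon_0)\inf V_p$.

The next result shows that a search over approximate values of $V_p$ cannot match Theorem 4.1.

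**Proposition 4.2.** *Let $N\ge8$ and $0<\delta\le1$. There are points and weights, with $E=O(n\log(n/\delta))$, having the following property. Consider a deterministic procedure which knows the points, the weights and $\|b\|$, and otherwise learns about the data only through values of $V_p$ subject to relative errors of at most $\delta$. In the worst case it needs at least $N/4-2$ values to ensure the first inequality in (4.1) with $\varepsilon=1/(4n^2)$.*

*Proof.* Take $x_i=i$ and $w_i=g^i$, with $g>1$. In this proof we number the eigenvalues in decreasing order and do not scale $b$. Then

$$n^{-2m}w_{n-j+1}^2\le\lambda_j\le Cw_{n-j+1}^2\qquad(j\le N).$$

This follows from the minimax principle, applied to vectors supported on the last $j$ and on the first $n-j+1$ coordinates respectively. For the lower bound, if $f$ vanishes at $1,\dots,m$, then Rolle's theorem gives $\sum f(i)^2\le n^{2m}\int(f^{(m)})^2dx$.

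Let $D=C_1n^2/\delta$, with $C_1$ large, and choose $g=(n/\delta)^{O(1)}$ so that $\lambda_j\ge D^2\lambda_{j+1}$ for all $j<N$. Given $p$, let $\lambda_j$ be an eigenvalue nearest to $p$ on a logarithmic scale. Then $r_i\ge1-1/D$ for $i<j$, and $r_i\le2r_j/D$ for $i>j$. Put $S_j=\xi_1^2+\dots+\xi_j^2$. Provided that $\xi_1^2\ge\|b\|^2/4$, it follows that

$$V_p=n\,\big(1+O(n/D)\big)\,\frac{S_{j-1}+\xi_j^2r_j^2}{(j-1+r_j)^2}. \tag{4.2}$$

Let $J=\lceil N/2\rceil$, and first choose data with $S_j=\max(j,J)^2$ for $j\ge1$, so that $\|b\|=N$. For $j\le J$ the fraction in (4.2) is at least 1. For $j>J$ the Cauchy–Schwarz inequality shows that it is at least $1-1/(2j)\ge1-1/N$.

For each $l$ with $J<l<N$, form alternative data by lowering $S_l$ to $(l-1)^2$ and keeping the other $S_j$. This leaves $\|b\|$ unchanged, and alters the fraction only when $j$ is $l$ or $l+1$. At $p=\lambda_l/D$ the fraction becomes

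$$(1-1/l)^2+O(1/D)\le1-\frac3{2N}+O(1/D).$$

Answer every request with the value of $V_p$ for the first data. If there are fewer than $N/4-2$ requests, there is an $l$ such that neither a request nor the final answer has $j\in\{l,l+1\}$. By (4.2), the values supplied are then correct to relative error $\delta$ for the $l$th alternative. For those data,

$$V_{\hat p}-\inf V_p\ge\frac n{2N}-O(n^2/D)>\frac14>\frac{\|b\|^2}{4n^2}.\qquad∎$$

When $\delta$ is fixed, or is a power of $1/n$, these examples have $L=O(\log n)$. A search which uses an order $n$ method such as [13] to supply such values then takes at least order $n^2$ operations, while Theorem 4.1 takes $n(\log n)^{O(1)}$.

**Corollary 4.3.** *Let the nonzero elements of an $n\times n$ bidiagonal matrix have moduli in $[2^{-E},2^E]$. Then all its singular values may be calculated with relative error at most $\varepsilon$ in $n(\log(nE/\varepsilon))^{O(1)}$ bit operations.*

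*Proof.* The singular values depend only on the moduli of the elements. Zero elements split the matrix into pieces. Up to transposition, these are $l\times l$ or $l\times(l+1)$ upper bidiagonal matrices with positive diagonal elements $a_i$ and positive superdiagonal elements $a_i'$. Each has rank $l$, so the number of zero singular values is known.

The smallest singular value of a square piece $B$ is at least $|\det B|/\|B\|^{l-1}\ge2^{-2l(E+1)}$. Append a column whose only nonzero element is $a_l'=\varepsilon\,2^{-2l(E+1)-1}$. This changes each eigenvalue of $BB^T$ by a factor of at most $1+\varepsilon^2/4$. It thus suffices to treat $l\times(l+1)$ pieces.

For $m=1$, (2.2) reads

$$v^T\Omega v=\sum(w_{i+1}v_{i+1}-w_iv_i)^2/h_i.$$

Choose $w_1=1$, $w_{i+1}=w_ia_i'/a_i$ and $h_i=(w_i/a_i)^2$. The $\lambda_j$ are then the squares of the required singular values. The numbers $\log w_i$ and $\log h_i$ are found in $O(l)$ operations and are $O(nE+\log(1/\varepsilon))$. Hence $L$ changes by at most a constant factor, and Theorem 3.1(a) applies with $\varepsilon/2$ in place of $\varepsilon$. ∎

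These results are worst case complexity bounds, and the procedure has not been implemented. The constants grow exponentially with $m$, the power of $L$ has not been optimized, and the arithmetic uses $O(L^3)$ bits. We do not know whether the same running time can be attained with numbers of only $O(L)$ bits.
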